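# The Price of Invertibility in Autonomous-Flow-Based Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositions of autonomous Neural ODEs approximate every compactly supported diffeomorphism of $(0,1)^d$ that is isotopic to the identity. We ask how fast they do so, uniformly over a ball of $C^k$. For $d\ge6$, the worst-case error with $P$ parameters, each of size at most $P$, has exact order $\beta(P)^{-k/d}$, where $\beta$ is the inverse of the busy beaver function. The error therefore tends to zero, but at no computable rate. Ordinary ReLU networks achieve $P^{-k/d}$ on the same targets, up to logarithms. The order $\beta(P)^{-k/d}$ is also exact for invertible ReLU networks with unrestricted weights, and for arbitrary $P$-bi-Lipschitz homeomorphisms. The slowdown appears as soon as the Lipschitz constant of the displacement may exceed $1$. When that constant is at most $1$, Neural ODEs have rate $\mathcal O(P^{-1/(d+1)}\log P)$. In dimension $5$ we prove the lower bound $(\log^*P)^{-k/5}$, and in dimensions $d\le3$ we prove that a computable rate exists.

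**Keywords:** Autonomous Flow; Neural ODEs; Invertible Networks; Minimax Rates; Diffeomorphism Groups; Word Problem.

**MSC (2020):** 41A25, 41A46, 58D05, 20F10, 03D35.

## 1. Introduction

Image registration and flow-based generative modelling both use models that are invertible by construction. A basic building block is the time-one map $\operatorname{Flow}(V)$ of the autonomous system
$$\dot x_t=V(x_t),\qquad x_0=x,$$
where $V$ is Lipschitz. When $V$ is a neural network, this map is a Neural ODE.

Many invertible architectures are universal [13]. Rouhvarzi and Kratsios [26] write each compactly supported smooth diffeomorphism of $(0,1)^d$ in the identity component as a composition of at most $I_d$ autonomous flows, using [4]. They deduce a polynomial approximation rate for each such target. Their constants depend on the vector fields in the factorization, over which the proof gives no control. For homeomorphisms in dimension $d\ge5$, their abstract announces the rate $\mathcal O(P^{-1/(d+1)})$, while the theorem they prove is qualitative. They also note the lack of tools for lower bounds in this setting.

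Classical approximation theorems depend only on a norm of the target. For example, ReLU networks with $P$ parameters approximate a whole ball of $C^k$ at the rate $P^{-k/d}$, up to logarithms [30]. A diffeomorphism in such a ball may be nearly singular. One might hope to move it by $\varepsilon$ to a diffeomorphism whose conditioning is polynomial in $1/\varepsilon$, and then approximate that one.

> **Question.** *How large must an invertible model be to approximate a diffeomorphism whose first $k$ derivatives are bounded?*

For $d\ge6$, the answer is the busy beaver function of the classical answer $\varepsilon^{-d/k}$, up to constant factors in its argument.

Earlier quantitative work on invertible models gives rates for bi-Lipschitz targets [14] and studies the flow time needed for a given target [6]. There are lower bounds on depth and conditioning [15, 29], and obstructions for a single autonomous flow [20]. We know of no earlier determination of the uniform rate over a $C^k$ ball of diffeomorphisms, and of no earlier proof that this rate is non-computable.

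The closest work is geometric. Building on Novikov's theorem on sphere recognition, Nabutovsky [24] showed that straightening a thick hypersphere in $\mathbb R^d$, $d\ge6$, can have non-recursive cost. Busy beaver growth appears in geometry in [25]. Non-elementary analogues for balanced presentations and in dimension four are due to Bridson [3], Lishak [18], and Lishak and Nabutovsky [19].

These results do not supply targets of bounded smoothness, because they give no bound on the derivatives of the straightening maps. Our proof adds two steps. We compose the straightening map with a near-collapse, which bounds its derivatives while leaving an obstruction that survives uniform perturbation. This step was suggested by the acyclic maps of Daverman and Walsh [7]. We also store an $n$-bit program in volume $\mathcal O(n)$, which gives the exact exponent.

### 1.1 Main Contributions

Throughout, $\lambda$ is a bound on the Lipschitz constant of the displacement $\varphi-\mathrm{id}$.

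#### 1.1.1 High Dimension and $\lambda>1$

Our negative result (Theorem 1) gives the lower bound $\beta(P)^{-k/d}$ for $d\ge6$, and $(\log^*P)^{-k/5}$ for $d=5$. It allows any number of flows. For $k=1$, a single Lipschitz homeomorphism is almost this hard for every large $P$ (Corollary 2).

Our positive result (Theorem 3) gives the upper bound $\beta(P)^{-k/d}$ with at most $I_d$ flows. The rate is therefore exact for $d\ge6$.

#### 1.1.2 Low Dimension or $\lambda\le1$

Theorem 4 gives a uniform polynomial rate when $\lambda\le1$, so the threshold $\lambda=1$ is sharp. Theorem 5 gives a computable rate for every $\lambda$ when $d\le3$.

## 2. Preliminaries

### 2.1 Background

**Slowly growing functions.** Fix a universal machine $U$ from binary strings to $\mathbb N$. Universality means that every partial computable function has the form $p\mapsto U(qp)$ for some string $q$. Put
$$\operatorname{BB}(n)=\max\{U(p):|p|\le n,\ U(p)\text{ halts}\},\qquad \beta(P)=\min\{n\ge1:\operatorname{BB}(n)\ge P\},$$
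with $\max\varnothing=0$. The function $\operatorname{BB}$ has no computable upper bound, and $\beta(P)\le\log_2P+\mathcal O(1)$. If $b$ is computable and nondecreasing, universality applied to $b\circ U$ gives
$$\beta(b(P))\le\beta(P)+c_b.\tag{1}$$
We also put $E_0=1$, $E_{n+1}=2^{E_n}$ and $\log^*P=\min\{n:E_n\ge P\}$.

**Area.** The area of a word in a finite presentation is the least number of conjugates of relators and their inverses whose product is that word in the free group. It is infinite when the word is nontrivial in the group. By van Kampen's lemma, one can decide whether the area is at most a given integer.

**Schemes.** A *scheme* consists of:

- a finite presentation $\Gamma=\langle S\mid\mathcal R\rangle$;
- two letters $\mu,\xi\in S$, possibly equal;
- a finite set $W$ of words in $S$ and one further letter $z$.

Given a sequence $\mathbf w=(\omega_1,\dots,\omega_l)$ in $W$, put $r_0=1$ and obtain $r_i$ by substituting $r_{i-1}$ for $z$ in $\omega_i$. Write $r_{\mathbf w}=r_l$, and let $A(\mathbf w)$ be the area of $\xi$ in $\langle S\mid\mathcal R,r_{\mathbf w}\rangle$. Call $\mathbf w$ *admissible* if $r_{\mathbf w}=\mu^{-1}$ in $\Gamma$.

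A scheme *suits* a dimension $d\ge6$ if $H_1(\Gamma)=\mathbb Z$, $H_2(\Gamma)=0$, and $\mu$ normally generates $\Gamma$. It *suits* $d=5$ if $\langle S\mid\mathcal R,\mu\rangle$ is balanced and Andrews–Curtis trivial.

**Spheres and balls.** We use the following classical results.

- **(T1)** A compact contractible smooth $d$-manifold with simply connected boundary is diffeomorphic to a ball if $d\ge6$ [21, §9, Proposition A].
- **(T2)** If a finite 2-complex in $\mathbb R^5$ 3-deforms to a point, its regular neighbourhood is a PL ball. Andrews–Curtis moves, collapses, and homotopies of attaching maps of 2-cells give 3-deformations [1, 12].
- **(T3)** A smooth manifold that is smoothly triangulated by a PL 4-sphere is diffeomorphic to $S^4$ [5, 23].
- **(T4)** For $d\ge5$, a smoothly embedded $S^{d-1}\subset S^d$ is carried onto the equator by a smooth ambient isotopy [21, §9, Proposition D].

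### 2.2 Notation

#### 2.2.1 Targets

- $Q=[0,1]^d$. Lengths and Lipschitz constants are Euclidean, and $\|f\|_\infty=\sup_Q|f|$.
- $(f)_i$ is the $i$-th component of $f$. The norm $\|f\|_{C^k}$ is the supremum of the absolute values of the partial derivatives of the components, of order at most $k$.
- A homeomorphism is *supported* in a set if it is the identity outside that set.
- $\operatorname{Diff}_0$ consists of the smooth diffeomorphisms of $\mathbb R^d$ that are joined to the identity by a smooth isotopy supported in a compact subset of $(0,1)^d$.
- For an integer $k\ge1$, the target class is
$$\mathcal D(k,R,\lambda)=\{\varphi\in\operatorname{Diff}_0:\ \|\varphi-\mathrm{id}\|_{C^k}\le R,\ \operatorname{Lip}(\varphi-\mathrm{id})\le\lambda\}.$$

#### 2.2.2 Neural ODEs and Other Invertible Models

The symbol $\mathcal M_P$ denotes any one of three classes.

- $\mathrm{NODE}_P$ consists of the compositions $\bigcirc_{i=1}^I\operatorname{Flow}(\Phi_i)$, with $I$ arbitrary. The $\Phi_i$ are ReLU multilayer perceptrons (MLPs) with at most $P$ nonzero parameters in total, each of absolute value at most $P$.
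- $\mathrm{INN}_P$ consists of the homeomorphisms of $\mathbb R^d$ computed by a ReLU MLP with at most $P$ nonzero parameters, of arbitrary size.
- $\mathrm{BL}_P$ consists of the homeomorphisms $\Psi$ of $\mathbb R^d$ with $\operatorname{Lip}(\Psi^{\pm1})\le P$.

In the first class, at most $P$ fields are nonzero. A nonconstant field has at most $P$ layers, each of operator norm at most $P^2$. Grönwall's inequality gives
$$\mathrm{NODE}_P\subset\mathrm{BL}_{\exp(P^{2P+1})}.\tag{2}$$
The errors we study are
$$\operatorname{dist}(\varphi,\mathcal M_P)=\inf_{\Psi\in\mathcal M_P}\|\varphi-\Psi\|_\infty,\qquad \mathcal E(P)=\sup_{\varphi\in\mathcal D(k,R,\lambda)}\operatorname{dist}(\varphi,\mathcal M_P).$$
Constants $c,C>0$ may depend on $d,k,R,\lambda$, on $U$, and on the scheme.

## 3. First Case: High Dimension and $\lambda>1$

### 3.1 Negative Results

Write $\beta_d=\beta$ for $d\ge6$, and $\beta_5=\log^*$.

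**Theorem 1 (Lower Bound for Invertible Models).** *Let $d\ge5$ and $k\ge1$. There is $R_0=R_0(d,k)$ such that, for all $R\ge R_0$, all $\lambda>1$, and each of the three models,*
$$\mathcal E(P)\ge c\,\beta_d(P)^{-k/d}\qquad\text{for all large }P.$$

*Proof.* Use the scheme of Lemma 6 if $d\ge6$, and that of Lemma 7 if $d=5$. Let $T$ be the triple exponential in Proposition 10. For all large $n$ we find an admissible sequence $\mathbf w_n$, of length at most $n+2$, such that
$$A(\mathbf w_n)>P\,T(P)\qquad\text{whenever}\qquad\beta_d(P)+c_*\le n\le P-2,\tag{3}$$
where $c_*$ is a fixed integer.

Suppose $d\ge6$. With $\mathbf w(p)$ as in Lemma 6, define
$$b(P)=1+\max\{U(p):\ |p|\le P,\ A(\mathbf w(p))\le P\,T(P)\}.$$
The condition on the area is decidable, and it implies that $U(p)$ halts. Hence $b$ is computable and nondecreasing. Choose $p$ with $|p|\le n$ and $U(p)=\operatorname{BB}(n)$, and put $\mathbf w_n=\mathbf w(p)$. If $n\ge\beta(P)+c_b$, then $U(p)\ge b(P)$ by (1). Since $|p|\le P$, the definition of $b$ gives (3).

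Suppose $d=5$. Lemma 7 gives $A(\mathbf w_n)>E_{n-1}$, and (3) follows because $T$ is a tower of fixed height.

Let $\varphi_n\in\mathcal D(k,R_0,\lambda)$ be the target that Proposition 10 associates with $\mathbf w_n$. In the range (3), that proposition gives
$$\operatorname{dist}(\varphi_n,\mathcal M_P)\ge c\,(n+2)^{-k/d}.\tag{4}$$
Take $n=\beta_d(P)+c_*$. ∎

**Corollary 2 (A Single Hard Homeomorphism).** *Let $d\ge5$ and $\lambda>1$. There is a homeomorphism $\varphi$, compactly supported in $(0,1)^d$ and smooth away from one point, such that $\operatorname{Lip}(\varphi-\mathrm{id})\le\lambda$ and*
$$\operatorname{dist}(\varphi,\mathcal M_P)\ge c\,\beta_d(P)^{-1/d}\big(\log\beta_d(P)\big)^{-2}\qquad\text{for all large }P.$$

*Proof.* Take $k=1$. Choose disjoint cubes $Q_j\subset(1/4,3/4)^d$ of side $c/j^2$ that converge to a point. For each large $j$, let $\varphi$ be the rescaled copy of $\varphi_{2^j}$ on $Q_j$. Let it be the identity elsewhere. This is a homeomorphism, and it obeys the Lipschitz bound because each displacement vanishes on $\partial Q_j$.

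Given $P$, take the least $j$ with $2^j\ge\beta_d(P)+c_*$. Proposition 10 allows rescaled models, so (4) applies on $Q_j$. The error there is at least $c\,j^{-2}2^{-j/d}$. ∎

Thus the rate announced for homeomorphisms in [26] cannot hold with weights bounded by $P$. No bound on the weights is imposed there. For $d\ge6$, equations (1) and (2) show that no computable bound on them is compatible with that rate.

### 3.2 Positive Result

**Theorem 3 (The Exact Rate).** *For all $d,k,R,\lambda$ and each of the three models, $\mathcal E(P)\le C\beta(P)^{-k/d}$ for large $P$. For Neural ODEs, at most $I_d$ flows supported in $Q$ suffice. In particular, if $d\ge6$, $R\ge R_0$ and $\lambda>1$, then*
$$\mathcal E(P)\asymp\beta(P)^{-k/d},$$
*and no computable sequence tending to zero bounds $\mathcal E(P)$ from above.*

*Proof.* Fix $\varphi\in\mathcal D(k,R,\lambda)$ and $m\ge1$. By Lemma 12, a string of length at most $C_1m^d$ describes $m$ and a piecewise polynomial map $\tilde\varphi$ with $\|\varphi-\tilde\varphi\|_\infty\le C_2m^{-k}$.

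Consider the following program. It reads the string, searches the list of Lemma 11 until it verifies that some $\Psi_j$ satisfies $\|\Psi_j-\tilde\varphi\|_\infty<2C_2m^{-k}$, and outputs $P_j$. It halts because $\varphi$ lies in the closure of the list. By universality,
$$P_j\le\operatorname{BB}(C_1m^d+C),\qquad\|\varphi-\Psi_j\|_\infty\le3C_2m^{-k}.$$
Take the largest $m$ with $C_1m^d+C<\beta(P)$. Then $P_j<P$, which proves the upper bound. Theorem 1 gives the lower bound.

A computable upper bound tending to zero would let us compute, from $n$, an integer $P$ with $\beta(P)>n$. This integer would exceed $\operatorname{BB}(n)$, which is impossible. ∎

## 4. Second Case: Low Dimension or $\lambda\le1$

### 4.1 Quantitative Result

The condition $\operatorname{Lip}(\varphi-\mathrm{id})<1$ defines an invertible residual block [2]. A polynomial rate persists at the endpoint.

**Theorem 4 (Polynomial Rate at the Threshold).** *Let $d\ge1$, and let $\varphi$ be a homeomorphism supported in $Q$ with $\operatorname{Lip}(\varphi-\mathrm{id})\le1$. Then, for $P\ge2$,*
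$$\operatorname{dist}(\varphi,\mathrm{NODE}_P)\le C_d\,P^{-1/(d+1)}\log P.$$

*Proof.* Put $g=\varphi-\mathrm{id}$, so $|g|\le1$. For $0\le i<m$, the map $\varphi_i=\mathrm{id}+(i/m)g$ is a homeomorphism with $\operatorname{Lip}(\varphi_i^{-1})\le m/(m-i)$. The field $V_i=m^{-1}g\circ\varphi_i^{-1}$ vanishes outside $Q$ and satisfies
$$|V_i|\le\frac1m,\qquad\operatorname{Lip}(V_i)\le\frac1{m-i}.$$
Let $\Phi_i$ be its interpolant on the grid of mesh $1/m$ (see Appendix B). Then $|\Phi_i|\le1/m$ and $|\Phi_i-V_i|\le\sqrt d/(m(m-i))$. Integrating along a trajectory gives
$$\|\operatorname{Flow}(\Phi_i)-(\mathrm{id}+V_i)\|_\infty\le\frac{\sqrt d+1}{m(m-i)}.$$

Put $G_i=\varphi\circ\varphi_i^{-1}=\mathrm{id}+(m-i)V_i$ for $i<m$, and $G_m=\mathrm{id}$. These maps are 2-Lipschitz, and $G_i=G_{i+1}\circ(\mathrm{id}+V_i)$. If $y_0=x$ and $y_{i+1}=\operatorname{Flow}(\Phi_i)(y_i)$, then
$$|y_m-\varphi(x)|\le\sum_{i<m}|G_{i+1}(y_{i+1})-G_i(y_i)|\le\frac{2(\sqrt d+1)(1+\log m)}m.$$
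The $m$ fields have $\mathcal O(m^{d+1})$ nonzero parameters in total, each of size $\mathcal O(m)$. ∎

### 4.2 Qualitative Result

**Theorem 5 (A Computable Rate in Low Dimension).** *Let $d\le3$ and $\lambda>0$. For each model there is a computable function $m\mapsto P(m)$ with the following property. Every homeomorphism $\varphi$ supported in $Q$ with $\operatorname{Lip}(\varphi-\mathrm{id})\le\lambda$ satisfies $\operatorname{dist}(\varphi,\mathcal M_{P(m)})\le1/m$.*

*Proof.* Fix an integer $L\ge\lambda+1$. Let $\mathcal K$ consist of the $L$-Lipschitz maps $Q\to Q$ that fix $\partial Q$ pointwise, extended by the identity. Recording values at rational points embeds $\mathcal K$ in a Hilbert cube. Its complement is a computably enumerable union of rational open boxes. Therefore, from any computably enumerable cover of $\mathcal K$ by such boxes, a search finds a finite subcover.

Enumerate the boxes whose finitely many constraints, together with the Lipschitz bound, certify one of the following for $F\in\mathcal K$:

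1. $\|F-\Psi_j\|_\infty<1/m$ for a specified $\Psi_j$ from Lemma 11;
2. $F$ has an obstruction in the sense of Lemma 13.

By Lemmas 11 and 13, these boxes cover $\mathcal K$. Find a finite subcover, and let $P(m)$ be the largest $P_j$ occurring in it. A homeomorphism has no obstruction, so it lies in a box of the first kind. ∎

## 5. Comparison of Regimes

For Neural ODEs and $R\ge R_0$, the results are as follows.

| Regime | Worst-case error $\mathcal E(P)$ |
|---|---|
| $\lambda\le1$, any $d$ | $\mathcal O(P^{-1/(d+1)}\log P)$ |
| $\lambda>1$, $d\le3$ | tends to zero at a computable rate |
| $\lambda>1$, $d=4$ | $\mathcal O(\beta(P)^{-k/4})$ |
| $\lambda>1$, $d=5$ | between $c(\log^*P)^{-k/5}$ and $C\beta(P)^{-k/5}$ |
| $\lambda>1$, $d\ge6$ | $\Theta(\beta(P)^{-k/d})$ |

**Negative results.** The target class places no bound on $\varphi^{-1}$, and our targets have extremely small Jacobian determinant on a ball. Each smooth target still has the asymptotic rate of [26]. Theorem 1 shows that for $d\ge6$ a perturbation of size $\varepsilon$ cannot in general bring the bi-Lipschitz constant below any computable function of $1/\varepsilon$.

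**Lifting.** The flow of $(x,y)\mapsto(0,\Phi(x))$ sends $(x,0)$ to $(x,\Phi(x))$. Lifted models of the kind used in [26, §3.3] therefore inherit the polynomial rates of ordinary networks. For $d\ge6$, the saving from lifting exceeds every computable function.

**Remaining cases.** We do not determine the exact rate for $d\le5$, and we do not know whether a computable rate exists for $d=4$. For $d=5$, a version of Lemma 6 with a scheme suiting that dimension would give the rate $\beta(P)^{-k/5}$. This is a form of the triviality problem for balanced presentations, which we do not address.

## Appendix A. Negative Result Propositions and Lemmas

### A.1 Presentations

**Lemma 6 (A Scheme for the Halting Problem).** *There is a scheme suiting every $d\ge6$, and a computable map $p\mapsto\mathbf w(p)\in W^{|p|+2}$, with the following properties. If $U(p)$ halts, then $\mathbf w(p)$ is admissible. Otherwise $A(\mathbf w(p))=\infty$.*

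*Proof.* This is an Adian–Rabin construction, assembled from [9, §§3–4] with attention to lengths. Read binary strings as positive words in $\mathsf a,\mathsf b$. Put $g_p=[\mathsf e,p\,\mathsf c\,p^{-1}]$ and
$$G_0=\langle\mathsf a,\mathsf b,\mathsf c,\mathsf e\mid g_p=1\text{ whenever }U(p)\text{ halts}\rangle.$$
This is an HNN extension of the free group on $\mathsf a,\mathsf b,\mathsf c$. In that free group, the elements $p\,\mathsf c\,p^{-1}$ freely generate a subgroup. By Britton's lemma, $\mathsf a$ has infinite order in $G_0$, and so does $g_p$ whenever $U(p)$ does not halt.

Every finitely generated, recursively presented group embeds in a finitely presented group [11]. Every finitely presented group embeds in a finitely presented perfect group [9, Proposition 3.1]. Let $\Pi\supset G_0$ be such a perfect group. As in [9, Theorem 3.3], form the iterated HNN extension
$$\Lambda=\big\langle\Pi\times\Pi,s,t,u\ \big|\ s^{-1}(1,x)s=(x,1),\ \ t^{-1}(1,x)t=(x,x)\ (x\in\Pi),\ \ u^{-1}su=s^2,\ \ u^{-1}tu=t^2\big\rangle.$$
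It is shown there that $\Lambda$ is finitely presented, $H_1(\Lambda)=\mathbb Z$, $H_2(\Lambda)=0$, and $u$ normally generates $\Lambda$.

Regard $G_0$ as a subgroup of $\Pi\times1$. Before $u$ is adjoined, killing $\Pi\times\Pi$ retracts the group onto the free group $\langle s,t\rangle$. Hence these two subgroups intersect trivially. By Britton's lemma, $u$ and any $g\in G_0$ of infinite order freely generate a free group of rank two.

Take a second copy $\Lambda'$, and let $\Gamma$ be the amalgam of $\Lambda$ and $\Lambda'$ along $u=\mathsf a'$. The element $u$ generates $H_1(\Lambda)$, while $\mathsf a'$ vanishes in $H_1(\Lambda')$. The Mayer–Vietoris sequence gives $H_1(\Gamma)=\mathbb Z$ and $H_2(\Gamma)=0$. Put $\mu=\xi=u'$. Killing $\mu$ kills $\Lambda'$, then $u$, and then $\Lambda$. So $\mu$ normally generates $\Gamma$.

Choose a finite presentation of $\Gamma$ whose generators include $\mathsf a,\mathsf b,\mathsf c,\mathsf e,\mu$, and put
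$$W=\{\mathsf c,\ \ \mathsf az\mathsf a^{-1},\ \ \mathsf bz\mathsf b^{-1},\ \ \mu^{-1}[\mathsf e,z]\}.$$
Start with $\mathsf c$, read $p$ from right to left, and finish with the last word. This gives $\mathbf w(p)$ with $r_{\mathbf w(p)}=\mu^{-1}g_p$.

If $U(p)$ halts, then $g_p=1$ and the sequence is admissible. Otherwise, adding this relator produces the amalgam of $\Lambda$ and $\Lambda'$ along the free groups with bases $(u,g_p)$ and $(\mathsf a',u')$. In that group $\xi\ne1$. ∎

**Lemma 7 (Lishak).** *There is a scheme suiting $d=5$ which has, for each $n\ge6$, an admissible sequence $\mathbf w_n$ of length $n+2$ with $A(\mathbf w_n)>E_{n-1}$.*

*Proof.* Take $\Gamma=\langle x,y,t\mid y^{-1}xyx^{-2},\ t^{-1}xty^{-1}\rangle$, $\mu=t$ and $\xi=x$. After adding the relator $t$, one eliminates $t$, then $y$, then $x$. Thus the scheme suits $d=5$.

Let $\mathbf w_n$ consist of $y$, then $n$ copies of $t^{-1}z^{-1}xzt$, and finally
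$$t^{-1}[z^{-1}xz,x^3]\,[z^{-1}xz,x^5]\,[z^{-1}xz,x^7],$$
with commutators as in [18]. Then $r_{\mathbf w_n}$ is the word $a_n$ of that paper. It equals $t^{-1}$ in $\Gamma$ [18, Remark 2.4]. After it is added as a relator, the area of $x$ exceeds $E_{n-1}$ [18, Theorem 2.3]. ∎

### A.2 Domains

Fix a scheme suiting $d\ge5$. In this subsection, *uniform* means independent of $n$ and $\mathbf w$.

**Lemma 8 (Thick Half-Spaces).** *There are uniform constants $\rho>0$ and $C_0\ge1$, and a fixed polygonal loop $\gamma$, with the following property. For each admissible $\mathbf w$ of length at most $n$, there is a closed smooth domain $M\subset\mathbb R^d$ containing $\gamma$ such that:*

*(a) $M$ agrees with $\{x_1\le0\}$ outside $B(0,C_0n^{1/d})$, and this ball contains $\gamma$.*

*(b) $\partial M$ has an embedded normal tube of radius $2\rho$. In this tube the signed distance $v$ to $\partial M$, negative inside $M$, has uniformly bounded derivatives of each order.*

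*(c) $\partial M\cup\{\infty\}\subset S^d$ is diffeomorphic to $S^{d-1}$.*

*(d) Suppose a disc with $m$ triangles is mapped into $\{v\le\rho\}$, its boundary runs once around $\gamma$, and the image of each triangle has diameter at most $\rho$. Then $A(\mathbf w)\le C_0m$.*

*Proof.* **Step 1: a complex built from finitely many tiles.** If $d=5$, let $Y$ be the presentation complex of $\Gamma$, embedded in $\mathbb R^5$ by general position.

If $d\ge6$, the second homology of the presentation complex is free abelian. It is spherical by Hopf's theorem, since $H_2(\Gamma)=0$. Attaching 3-cells along a basis gives a polyhedron with fundamental group $\Gamma$ and the homology of a circle.

We embed this polyhedron up to homotopy by Stallings' method (cf. [8]). A general position map into $\mathbb R^d$ has at most finitely many double points. For each one, join its two preimages by an arc and attach a disc along the image of that arc. This restores the homotopy type, and the discs can be embedded because $2+3<d$. Call the result $Y$.

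Let $J=[-1,1]^{d-1}$. Embed a polygonal rose $Z$, with petals indexed by $S\cup\{z\}$, in the interior of $J$. For $\mathbf w=(\omega_1,\dots,\omega_l)$, put $Z_i=\{i+1\}\times Z$. Place the following tile in the block $[i,i+1]\times J$.

- For $i=0$, use the simplicial mapping cylinder of a map $Z_0\to Y$ that sends each petal in $S$ to its generator and collapses $z$.
- For $1\le i\le l$, use the simplicial mapping cylinder of the map $Z_i\to Z_{i-1}$ that fixes the petals in $S$ and sends $z$ to $\omega_i$.
- For $i=l+1$, use $Z_l$ with a disc attached along $z$.

Apart from $Y$, the tiles have dimension two. By general position, each embeds in its block and meets the boundary of the block only in the indicated roses. Fix these embeddings once for the $|W|+2$ types of tile. Let $K$ be their union.

Slide the attaching map of the last disc down the cylinders. It becomes $r_{\mathbf w}$, which is homotopic in $Y$ to $\mu^{-1}$. Collapsing the cylinders then gives $Y\cup_\mu e^2$. For $d\ge6$ this complex is simply connected and acyclic, so $K$ is contractible. For $d=5$ the same moves, followed by Andrews–Curtis moves, 3-deform $K$ to a point.

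**Step 2: a smooth neighbourhood.** Triangulate each type of block with its tile as a subcomplex. Pass to a common subdivision of the walls, extend it over the blocks by coning, and subdivide barycentrically. The triangulations now match, $K$ is a full subcomplex, and no simplex meets both $K$ and the boundary of the tube $[0,l+2]\times J$.

Let $f$ be affine on simplices, equal to $0$ at the vertices of $K$ and to $1$ at all other vertices. Extend it by $1$ outside the tube. Each point $x$ with $0<f(x)<1$ is uniquely $(1-t)a+tb$, where $a$ and $b$ lie in a common simplex, $f(a)=0$ and $f(b)=1$. The field $X(x)=b-a$ is continuous, and $Df\cdot X=1$ almost everywhere on its domain.

There are only finitely many pairs of adjacent blocks, up to translation. Hence $f$ is uniformly Lipschitz, and $X$ has a uniform modulus of continuity on $\{1/8\le f\le7/8\}$. One sufficiently narrow mollifier therefore gives, for every $\mathbf w$, a smoothing $\tilde f$ with
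$$|\tilde f-f|<\tfrac18,\qquad D\tilde f\cdot X\ge\tfrac12\ \text{ on }\{\tfrac14\le f\le\tfrac34\}.$$
Each segment $[a,b]$ crosses $\{\tilde f=1/2\}$ exactly once, transversally. So $N=\{\tilde f\le1/2\}$ is a compact smooth domain. It deformation retracts onto $K$ along these segments, and $N\setminus K$ deformation retracts onto $\partial N$.

If $d\ge6$, then $K$ has codimension at least three. Thus $N$ is contractible and $\partial N$ is simply connected. By (T1), $N$ is a ball.

If $d=5$, then $f^{-1}(1/2)$ bounds a regular neighbourhood of $K$, so it is a PL sphere by (T2). Sliding along the segments maps it homeomorphically onto $\partial N$. The crossing time is a smooth function of $(a,b)$ in each simplex, so this map is a smooth triangulation. Now apply (T3).

In both cases, $\partial N$ is diffeomorphic to $S^{d-1}$.

**Step 3: coiling.** Fix a large constant $L$. Take a lattice path that goes from $0$ to $Le_1$ and then visits each point of $L(\{1,\dots,j\}\times\{0,\dots,j-1\}^{d-1})$ once, where $j=\lceil(n+2)^{1/d}\rceil$. Round its corners in a fixed way. This gives a unit-speed curve $\eta$ with a parallel normal frame $\nu_2,\dots,\nu_d$, initially the standard one. For large $L$, the map
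$$\Theta(x)=\eta(x_1)+\sum_{i\ge2}x_i\,\nu_i(x_1)$$
embeds a uniform neighbourhood of the tube in a ball of radius $Cn^{1/d}$. It and its inverse have uniformly bounded derivatives of each positive order. It is the identity on the first block, and it sends the other blocks into $\{x_1\ge1\}$.

Choose a point of $\Theta(N)$ with least first coordinate. It lies in the first block and can be chosen independently of $\mathbf w$. Join it to $\{x_1\le0\}$ by a segment parallel to $e_1$. Let $M$ be the boundary connected sum of this half-space and $\Theta(N)$ along the segment, smoothed in a fixed way. Let $\gamma$ be the petal $\xi$ of $Z_0$.

Properties (a) and (c) follow. Property (b) holds for small $\rho$, because $N$ has finitely many local models and $\Theta$ has uniform bounds.

**Step 4: area.** Let $Z_S$ be the rose on $S$. We define a map $q$ from the 1-skeleton of $K$ to $Z_S$. On $Z_0$, it collapses $z$ and fixes the other petals.

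On the first tile, fix an extension that sends every loop to a word representing its class in $\Gamma$. This is possible because $\pi_1(Z_0)$ is a free factor of the fundamental group of the 1-skeleton. The boundaries of the finitely many triangles are sent to words of finite area over $\mathcal R$.

On the middle tiles, retract the cylinders onto $Z_0$ and apply $q$. Their triangle boundaries become freely trivial.

On the last tile, delete the interior of one triangle, retract the remainder onto $Z_l$, and apply $q$. Its triangle boundaries become trivial or conjugate to $r_{\mathbf w}^{\pm1}$.

Thus every triangle boundary of $K$ is sent to a word of uniformly bounded area, and $q(\gamma)=\xi$.

Next, map a uniform neighbourhood of $M$ to $K$ as follows. Project it to $M$. Retract the half-space and the connecting tube onto the attaching disc, by a fixed map that is constant far away. Then apply $\Theta^{-1}$ and retract $N$ onto $K$. The resulting map $\pi$ fixes $\gamma$ and has a uniform modulus of continuity.

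The cover of $K$ by open vertex stars has a uniform Lebesgue number. After decreasing $\rho$, the image under $\pi$ of each vertex star of the disc in (d) lies in such an open star. Hence there is a simplicial approximation on the given triangulation. Its boundary stays in $\gamma$ and runs once around it. Applying $q$ writes $\xi$ as a product of $m$ conjugates of words of uniformly bounded area. This proves (d). ∎

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\rho,\infty)$. Put $r=C_0n^{1/d}+2\rho$. Then $\chi\circ v$ is smooth, has uniformly bounded derivatives, and equals $\chi(x_1)$ outside $[-r,r]^d$.

**Lemma 9 (Straightening).** *There is a diffeomorphism $H$, joined to the identity by a smooth isotopy compactly supported in $(-2r,2r)^d$, such that $\chi\circ(H)_1=\chi\circ v$.*

No bound on the derivatives of $H$ is claimed.

*Proof.* By (c) and (T4), an orientation-preserving diffeomorphism $H'$ of $S^d$ takes $M\cup\{\infty\}$ onto $\{x_1\le0\}\cup\{\infty\}$. After a rotation, it fixes $\infty$.

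In the inversion chart at $\infty$, its germ preserves a half-space. The germs $H'(tx)/t$ join it to its derivative. That derivative lies in the connected group of orientation-preserving linear maps that preserve the half-space. The vector field generating the resulting path to the identity is tangent to the boundary hyperplane. Cutting it off, we may assume that $H'$ is the identity near $\infty$.

The image of the normal tube of $\partial M$ gives an embedding $e:[-\rho,\rho]\times\mathbb R^{d-1}\to\mathbb R^d$. It equals the inclusion on $\{0\}\times\mathbb R^{d-1}$ and outside a compact set. Put $L_t(s,y)=(ts,y)$. As $t\to0$, the embeddings $L_t^{-1}\circ e\circ L_t$ tend smoothly to $(s,y)\mapsto(a(y)s,y)$, where $a>0$. Now interpolate linearly from $a$ to $1$.

This isotopy is stationary on the hyperplane and outside a compact set. By isotopy extension, we obtain a compactly supported $H$ with $H(M)=\{x_1\le0\}$ that maps $\{|v|\le\rho\}$ onto $\{|x_1|\le\rho\}$ and satisfies $(H)_1=v$ there. Hence $\chi\circ(H)_1=\chi\circ v$.

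To control the support, take an increasing diffeomorphism $\mathbb R\to(-2r,2r)$ that fixes $[-r,r]$ pointwise. Applied to every coordinate, it preserves both $\chi\circ v$ and $\chi(x_1)$. Conjugate $H$ by this map and extend by the identity.

Finally, postcompose $H$ with a shrunken copy of $H^{-1}$ supported in $(-2r,2r)^d\cap\{x_1<0\}$. This leaves $\chi\circ(H)_1$ unchanged. The copy is isotopic to $H^{-1}$ through conjugation by homotheties, so the composition is isotopic to the identity. ∎

### A.3 Targets

**Proposition 10 (Transfer: From Area to Approximation).** *Fix a scheme suiting $d\ge5$, an integer $k\ge1$, and $\lambda>1$. There are $R_0=R_0(d,k)$, $c>0$, and an integer $C$ such that the following holds with*
$$T(P)=2^{2^{2^{CP}}}.$$
*For each admissible $\mathbf w$ of length at most $n$, there is $\varphi\in\mathcal D(k,R_0,\lambda)$ such that*
$$\Psi\in\mathcal M_P,\quad\|\Psi-\varphi\|_\infty\le c\,n^{-k/d}\quad\Longrightarrow\quad A(\mathbf w)\le n\,T(P).$$
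*The implication also holds when $\Psi$ is conjugate to a member of $\mathcal M_P$ by a similarity.*

*Proof.* Translate so that $Q=[-1/2,1/2]^d$.

**Step 1: a monotone collapse.** Choose a smooth function $\alpha$ with $\alpha=0$ on $[0,1/8]$, $\alpha(s)=s$ for $s\ge3/8$, and $0<\alpha'\le2$ on $(1/8,\infty)$. Put $\kappa(x)=\alpha(|x|)\,x/|x|$, with $\kappa(0)=0$. The matrix $D\kappa$ is symmetric with eigenvalues in $[0,2]$. Therefore
$$\operatorname{Lip}(\kappa-\mathrm{id})\le1.$$
Set $R_0=\|\kappa-\mathrm{id}\|_{C^k}+1$.

Let $0\le\zeta\le1$ be a smooth cutoff, equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge3/8$. With $c_1>0$ small and independent of $n$ and $\mathbf w$, put
$$h=\frac1{20\sqrt d\,r}\asymp n^{-1/d},\qquad\delta=c_1h^k,\qquad F(x)=\kappa(x)+\delta\,\zeta(x)\,\chi(x_1/h)\,e_1.$$
Then
$$DF=D\kappa+\delta h^{-1}\zeta\chi'\,e_1e_1^\top+\delta\chi\,e_1(\nabla\zeta)^\top.$$
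The first two terms are positive semidefinite. The third is supported in $\{1/4\le|x|\le3/8\}$, where $D\kappa$ is uniformly positive definite. For small $c_1$, the symmetric part of $DF$ is therefore positive semidefinite everywhere.

For $0<\tau\le1$, the map $F_\tau=(1-\tau)F+\tau\,\mathrm{id}$ is strongly monotone and equals the identity for $|x|\ge3/8$. These maps form an isotopy, so $F_\tau\in\operatorname{Diff}_0$.

**Step 2: the target.** Let $H_h(x)=hH(x/h)$, with $H$ from Lemma 9. It is supported in $B(0,1/10)$, where $\kappa=0$ and $\zeta=1$. Thus $\kappa\circ H_h=\kappa$ and $\zeta\circ H_h=\zeta$, and
$$G(x):=F(H_h(x))=\kappa(x)+\delta\,\zeta(x)\,\chi(v(x/h))\,e_1.\tag{5}$$
The map $H$ does not appear on the right. The last term of (5) has $C^k$ norm at most $C\delta h^{-k}=Cc_1$. For small $c_1$ we get
$$\|G-\mathrm{id}\|_{C^k}<R_0,\qquad\operatorname{Lip}(G-\mathrm{id})<\lambda.$$

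Define
$$\varphi=F_\tau\circ H_h=(1-\tau)G+\tau H_h\in\operatorname{Diff}_0.$$
As $\tau\to0$, it converges to $G$ in $C^k$. Choose $\tau>0$, depending on $\mathbf w$ and $n$, so that $\varphi\in\mathcal D(k,R_0,\lambda)$ and $\|\varphi-G\|_\infty\le\delta/8$.

**Step 3: every approximant fills $\gamma$.** By (5), $G=0$ on $h\gamma$. We claim that
$$|G(x)|<\delta\quad\Longrightarrow\quad|x|<\tfrac14\ \text{ and }\ v(x/h)<\rho.\tag{6}$$
If $|x|\ge1/4$, then $|G(x)|\ge\alpha(1/4)-\delta\ge\delta$ for small $c_1$. If $|x|<1/4$ and $v(x/h)\ge\rho$, then $(G)_1(x)=(\kappa)_1(x)+\delta$. Either $\kappa(x)=0$, or $x/h$ lies outside $[-r,r]^d$ and hence $x_1>0$. In both cases $(G)_1(x)\ge\delta$. This proves (6).

Let $\Psi$ be a homeomorphism of $\mathbb R^d$ with $\|\Psi-\varphi\|_\infty\le\delta/8$. Put $B=\overline B(0,\delta/4)$. Then $\Psi(h\gamma)\subset B$. The set $\Psi^{-1}(B)$ is connected, and $|G|\le\delta/2$ at each of its points in $Q$. By (6) it misses $\partial Q$, so it lies in $Q$. Applying (6) again gives
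$$h^{-1}\Psi^{-1}(B)\subset\{v<\rho\}.$$
Cone the loop $\Psi(h\gamma)$ to one of its points inside the convex set $B$, and apply $h^{-1}\Psi^{-1}$. This gives a disc in $\{v<\rho\}$ bounded by $\gamma$.

**Step 4: counting triangles.** Suppose $\Psi\in\mathrm{BL}_P$. With $\gamma$ parametrized by $[0,1]$, the disc is
$$(s,t)\longmapsto h^{-1}\Psi^{-1}\big((1-t)\Psi(h\gamma(0))+t\,\Psi(h\gamma(s))\big),\qquad(s,t)\in[0,1]^2.$$
This map is $CP^2$-Lipschitz. Lemma 8(d), applied to a regular grid, gives $A(\mathbf w)\le CP^4$. By (2), this also settles the case of Neural ODEs.

Suppose $\Psi\in\mathrm{INN}_P$. At most $P$ hidden neurons are nonconstant. Hence $\mathbb R^d$ is covered by at most $2^P$ full-dimensional convex polyhedra, each with at most $P$ facets, on which $\Psi$ is affine. Their images give a similar cover for $\Psi^{-1}$. So each of $\Psi^{\pm1}$ is affine on the cells of an arrangement of at most $L=P2^P$ hyperplanes.

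The loop $\Psi(h\gamma)$ is then a polygon with $\mathcal O(L)$ edges, and its cone is a fan of $\mathcal O(L)$ triangles. Cutting by the hyperplanes for $\Psi^{-1}$ and triangulating gives $\mathcal O(L^3)$ triangles on which the disc is affine. Their images have diameter at most $1/h$. Subdivide each regularly into $\mathcal O(h^{-2})$ triangles. Lemma 8(d) gives $A(\mathbf w)\le Cn^{2/d}L^3$.

All these bounds are at most $nT(P)$ for a suitable $C$. They use only bi-Lipschitz constants or numbers of hyperplanes, and both are unchanged under conjugation by a similarity. Finally, $\delta/8\ge c\,n^{-k/d}$. ∎

## Appendix B. Positive Result Propositions and Lemmas

Interpolants are taken on the standard (Kuhn) triangulation of the grid $m^{-1}\mathbb Z^d$. The hat function at $j/m$ is
$$\operatorname{ReLU}\big(1-\max(0,y_1,\dots,y_d)+\min(0,y_1,\dots,y_d)\big),\qquad y=mx-j.$$
So the interpolant of a field vanishing outside $Q$ is a ReLU MLP with $\mathcal O(m^d)$ nonzero parameters. Its output weights are the nodal values, and its other parameters have size $\mathcal O(m)$.

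**Lemma 11 (An Effective Dense List).** *For each model there is a computable list of pairs $(\Psi_j,P_j)$ with $\Psi_j\in\mathcal M_{P_j}$. The maps $\Psi_j$ are supported in $Q$, can be computed to any accuracy in the uniform norm, and have closure containing $\operatorname{Diff}_0$. For Neural ODEs, each uses at most $I_d$ flows.*

*Proof.* Every element of $\operatorname{Diff}_0$ is a composition of at most $I_d$ flows of smooth fields compactly supported in $(0,1)^d$ [26, §3.2.1]. List the compositions of at most $I_d$ flows of interpolants that have rational nodal values and vanish outside $Q$. Grönwall's inequality gives density, and Euler's method gives computability. By (2), the same maps serve for $\mathrm{BL}_P$.

For $\mathrm{INN}_P$, list the injective maps $\mathrm{id}+\Phi$ with $\Phi$ such an interpolant. Injectivity is decidable by linear programming, and it implies that the map is a homeomorphism. The interpolants of $\varphi\in\operatorname{Diff}_0$ converge to $\varphi$ in Lipschitz norm. They are therefore eventually bi-Lipschitz, and remain so after a small rational perturbation of their interior nodal values. ∎

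The next lemma is an effective form of the entropy bound of Kolmogorov and Tikhomirov [16].

**Lemma 12 (Encoding).** *There are integers $C_1,C_2$ and an algorithm with the following property. For each $\varphi\in\mathcal D(k,R,\lambda)$ and $m\ge1$, some string of length at most $C_1m^d$ makes the algorithm output $m$ and a rational piecewise polynomial map $\tilde\varphi$ with $\|\varphi-\tilde\varphi\|_\infty\le C_2m^{-k}$.*

*Proof.* Put $g=\varphi-\mathrm{id}$ and $a(j)=\lfloor m^kg(j/m)\rfloor$, componentwise, for $j\in\mathbb Z^d$. The $k$-th backward difference of $a$ in the first coordinate has integer entries bounded by $R+2^k$. Its values on $\{0,\dots,m\}^d$ take $\mathcal O(m^d)$ bits. They determine $a$ recursively, because $a$ vanishes outside that set.

On each grid cell, interpolate $m^{-k}a$ at $k^d$ adjacent nodes by a polynomial of degree less than $k$ in each variable. Taylor's theorem bounds its distance from $g$ by $C_2m^{-k}$. Add the identity. ∎

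**Lemma 13 (Recognizing Limits in Low Dimension).** *Let $d\le3$, and let $F$ belong to the set $\mathcal K$ from the proof of Theorem 5. An obstruction for $F$ consists of a rational open ball $B$ and compact rational polyhedra $X\subset X'$, with $X'$ a $d$-manifold with boundary, such that*
$$F(X)\subset B,\qquad F^{-1}(\overline B)\subset\operatorname{int}X',$$
*and the inclusion $X\to X'$ is nontrivial on reduced homology or on $\pi_1$ at some base point. Then:*

*(a) A homeomorphism has no obstruction.*

*(b) An obstruction can be verified from finitely many approximate values of $F$.*

*(c) If $F$ has no obstruction, it is a uniform limit of elements of $\operatorname{Diff}_0$.*

*Proof.* For a homeomorphism, the inclusion factors through the contractible set $F^{-1}(B)$. This proves (a).

The two displayed conditions can be verified from a sufficiently accurate uniform approximation of $F$, by compactness. Maps on homology are computable. The fundamental groups of the components of $X'$ are residually finite [10], so a search through finite quotients detects a nontrivial loop. This proves (b).

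For (c), note that $F$ is proper and has degree one, so it is onto. Given $y$, let $X'$ be any rational polyhedral manifold neighbourhood of $F^{-1}(y)$. Choose a small rational ball $B\ni y$ with $F^{-1}(\overline B)\subset\operatorname{int}X'$. Choose a rational polyhedral neighbourhood $X$ of $F^{-1}(y)$ inside $F^{-1}(B)$. Since there is no obstruction, $X\to X'$ is trivial on reduced homology and on $\pi_1$. By the local Hurewicz theorem [17], a compact subset of $\mathbb R^d$ with this property is cell-like.

Let $Q^+$ be an open cube slightly larger than $Q$. Then $F:Q^+\to Q^+$ is a proper cell-like map. For $d\le3$, such a map can be approximated by homeomorphisms within any positive continuous error function [27]. The extra hypothesis needed there in dimension three holds because $Q^+$ is irreducible. Choose the error to tend to zero at $\partial Q^+$, and extend by the identity. Conjugating by a slight contraction moves the support into $(0,1)^d$.

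For $d\le3$, compactly supported homeomorphisms are uniform limits of compactly supported diffeomorphisms [22, 23]. All compactly supported diffeomorphisms of $(0,1)^d$ belong to $\operatorname{Diff}_0$ in these dimensions [5, 28]. This proves (c). ∎
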